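# Service Curve Lists: A Network Calculus of Transient Phases with Guaranteed Relative Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-stationary service curves bound backlog and delay in transient phases, such as the wake-up from sleep. They carry no guarantee of tightness, and no single curve is best for all traffic. This paper replaces the single curve by a weighted list of deterministic curves. We prove that every random min-plus linear system, observed over $t$ time slots, has a list of $O(t\eta^{-2}\log(1/\varepsilon))$ curves that returns the probability $p$ of any backlog or deadline violation at time $t$ with error $O(\eta(p+\varepsilon))$. One list serves all thresholds and all arrival processes that are independent of the service. No stationarity, additivity, or independence is needed within the system. The size is optimal up to a constant factor for $t^{-1/2}\le\eta\le 1/2000$, already for one link. Lists of independent systems can be concatenated, and their errors add. For a tandem of $n$ independent links with time-variant finite-state Markov capacities, which includes random sleep scheduling, a randomized algorithm finds a list within a logarithmic factor of the size bound. Its running time is polynomial in $n$, $t$, the number of states per link, $1/\eta$, and $\log(1/\varepsilon)$. Exact evaluation of such tandems is #P-hard.

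## I. Introduction

A short flow may end before the network that carries it has settled. Its performance then depends on wake-up latencies and growing windows, which steady-state results do not describe. Becker and Fidler [1] introduced non-stationary service curves for this situation. They showed that sleep scheduling causes a large overshoot of the backlog and a long relaxation time.

Two questions remain. The first concerns tightness. Service curves and their concatenation are commonly derived from Chernoff's bound and the union bound [1], [3], [4]. Martingales improve the transient bounds for a single link [2], and refined bounds exist for wireless tandems [5]. To our knowledge, no such method guarantees a result close to the true probability for general non-stationary networks. The direct Markov model is exact, but its state space is exponential in the number of links.

The second question concerns the description itself. A service curve is useful because it is small, does not depend on the traffic, and can be concatenated. As noted in [1], however, a system generally has no maximal service curve, only Pareto efficient ones, so any choice loses information. Can a description keep the three advantages and lose almost nothing?

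We answer both questions with weighted lists of deterministic service curves. The setting is a min-plus linear system in discrete time with horizon $t$, and arrivals that are independent of the service.

- A list of $O(t\eta^{-2}\log(1/\varepsilon))$ curves reproduces all violation probabilities above $\varepsilon$ at time $t$ with relative error $O(\eta)$, whatever the system contains (Theorem 1).
- This size cannot be improved by more than a constant factor if $t^{-1/2}\le\eta\le1/2000$ (Theorem 2).
- With a logarithmic factor more curves, lists of independent systems can be concatenated in randomized polynomial time. The same holds for their construction from independent finite-state Markov links (Theorem 3 and Corollary 1).
- Exact evaluation is #P-hard. Approximation becomes NP-hard if arbitrary pairs of slot capacities may be dependent (Theorem 4).

The main tool is Lemma 3. Violation events are closed under unions, and we show that this turns an additive approximation into a relative one once a small part of the probability mass is set aside.

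Sec. II defines the lists, Sec. III determines their size, and Sec. IV constructs them for networks. Secs. III and IV also review the related work on sampling and approximate counting. Sec. V concludes.

## II. System Model

We first identify the events that a description of the service has to preserve (Sec. II-A). We then define lists and their composition (Sec. II-B).

### A. Underflow Events

Time is slotted. As in [1], time $0$ is a regeneration point, and the horizon $t\ge2$ lies before the next one. The cumulative arrivals $A(u)$ are non-decreasing with $A(0)=0$, and $A(\tau,u)=A(u)-A(\tau)$. The system is min-plus linear, i.e., its departures are

$$D(u)=\min_{\tau\in[0,u]}\{A(\tau)+S(\tau,u)\}.\tag{1}$$

The random service process $S(\tau,u)$ is non-negative and non-decreasing in $u$, with $S(u,u)=0$. A *link* with slot capacities $Z(u)\ge0$ is the case $S(\tau,u)=\sum_{v=\tau+1}^uZ(v)$. Systems in series have the service process $S^1\otimes\dots\otimes S^n$, where $S\otimes S'(\tau,u)=\min_{v\in[\tau,u]}\{S(\tau,v)+S'(v,u)\}$ [3].

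The backlog is $B(u)=A(u)-D(u)$, and the delay is $W(v)=\inf\{w\ge0:A(v)\le D(v+w)\}$. For $v\le t$, (1) gives

$$\begin{aligned}B(t)>b&\iff\exists\tau:\ S(\tau,t)<A(\tau,t)-b,\\ W(v)>t-v&\iff\exists\tau:\ S(\tau,t)<A(v)-A(\tau).\end{aligned}\tag{2}$$

Both events depend on the service only through its *profile* $(S(\tau,t))_{\tau\in[0,t]}$, a vector of dimension $d=t+1$. An *underflow set* in $\mathbb R^d$ is a set

$$U=\{x: x(a)\in I_a\text{ for some coordinate }a\},$$

where each $I_a$ is a lower set, i.e., $\emptyset$, $\mathbb R$, $(-\infty,y)$, or $(-\infty,y]$. Its *order* $q(U)$ is the number of non-empty $I_a$ in this representation. The union of two underflow sets is an underflow set, and $q(U\cup U')\le q(U)+q(U')$.

For given arrivals, the events (2) are underflow sets of the profile. We may also take the *complete process* $(S(\tau,u))_{\tau\le u\le t}$ as the vector, so that $d=(t+1)(t+2)/2$. Its underflow sets include the event that the backlog exceeds a given level at some time in a given interval. These events determine the distributions of the maximum overshoot and of the last time at which a level is exceeded.

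*Loss of a single curve:* Consider a link with $S(\tau,t)=t-\tau$, except that with probability $p$ this value is reduced by one at a uniformly chosen $\tau<t$. For each $\theta<t$, the arrivals $A(\tau,t)=t-\tau+1_{\tau=\theta}$ have $\mathsf P[B(t)>1]=p/t$. A lower envelope of the service that yields the backlog bound $1$ for all these arrivals must be at least $t-\tau$ for all $\tau<t$. It fails with probability at least $p$, which is a loss by the factor $t$.

### B. Service Curve Lists

A *list* $\nu$ consists of finitely many entries $x_j\in\mathbb R^d$ with weights $w_j>0$. We view it as the measure $\nu(U)=\sum_{j:x_j\in U}w_j$ with total weight $|\nu|$. Fix $\varepsilon\in(0,1/2]$, and for a finite measure $\mu$ write

$$\mu[U]=\mu(U)+\varepsilon|\mu|.$$

We say that $\nu$ describes $\mu$ with *accuracy* $\eta$, written $\nu\approx_\eta\mu$, if

$$e^{-\eta}\mu[U]\le\nu[U]\le e^{\eta}\mu[U]\quad\text{for all underflow sets }U.\tag{3}$$

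Accuracies add along a chain of such relations. In the sequel, $\eta\in(0,1]$.

Let $\mu$ be the law of the profile. Since $\nu(U)=\nu[U]-\nu[\emptyset]$, the estimate $\hat p=\nu(U)$ of $p=\mu(U)$ satisfies

$$|\hat p-p|\le2\eta\,(p+2\varepsilon).\tag{4}$$

For random arrivals that are independent of the service, we condition on the arrivals and average. Then (4) holds for the events (2) with $\hat p=\sum_jw_jp_j$, where $p_j$ is the violation probability under the deterministic service curve $x_j$. The list also gives the underflow probability of every candidate envelope. It thus describes the entire Pareto frontier of [1] up to the error (4).

A sufficient condition for (3) is

$$|\nu(U)-\mu(U)|\le\tfrac{\eta}{6}\,\mu[U]\quad\text{for all }U.\tag{5}$$

Indeed, $U=\mathbb R^d$ gives $\bigl||\nu|-|\mu|\bigr|\le\eta|\mu|/3$. Hence $|\nu[U]-\mu[U]|\le\eta\mu[U]/2$, and $e^{-\eta}\le1-\eta/2$.

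We call a map $f$ *admissible* if each coordinate of $f(x)$ is a minimum of finitely many terms $\phi(x(a))$ with non-decreasing, possibly constant, $\phi$. The image of $\mu$ under $f$ is denoted $f\mu$.

**Lemma 1 (Composition).** *Let $\nu\approx_\eta\mu$ and $\nu'\approx_{\eta'}\mu'$.*

*i) If $f$ is admissible, then $f\nu\approx_\eta f\mu$.*

*ii) If $c,c'\ge0$, then $c\nu+c'\nu'\approx_{\max\{\eta,\eta'\}}c\mu+c'\mu'$.*

*iii) If a measurable map $g(x,x')$ is admissible in each argument when the other is fixed, then $g(\nu\times\nu')\approx_{\eta+\eta'}g(\mu\times\mu')$.*

Part iii) covers the convolution $\otimes$, the minimum, and the sum of independent service processes.

*Proof of Lemma 1.* A finite minimum lies in a lower set exactly if one of its terms does. The preimage of a lower set under a non-decreasing function is a lower set. Hence $f^{-1}(U)$ is an underflow set, and $(f\mu)[U]=\mu[f^{-1}(U)]$ proves i). Part ii) holds because $\mu[U]$ is linear in $\mu$. For iii), apply i) to $g(\cdot,x')$ and integrate over $\nu'$ to obtain $g(\nu\times\nu')\approx_\eta g(\mu\times\nu')$. Then treat the second argument in the same way. ∎

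## III. Minimal Size of a List

The following theorems determine how many curves are needed.

**Theorem 1 (Upper bound).** *Every probability law on $\mathbb R^d$ is described with accuracy $\eta$ by a list of at most $Cd\eta^{-2}\ln(1/\varepsilon)$ points of its support, where $C$ is an absolute constant.*

Thus $O(t\eta^{-2}\ln(1/\varepsilon))$ curves suffice for the profile, and $O(t^2\eta^{-2}\ln(1/\varepsilon))$ for the complete process.

**Theorem 2 (Lower bound).** *Let $\eta\le1/2000$. There is a single link for which every list that satisfies (4) for all events $B(t)>b$ under deterministic arrivals has at least $c\,t\min\{t,\eta^{-2}\}\ln(1/\varepsilon)$ entries. Here $c>0$ is an absolute constant, and the entries may be arbitrary vectors.*

Plain sampling reaches the accuracy of Theorem 1 with a size bound that is larger by the factor $1/\varepsilon$ [6]. Weighted summaries with relative error are known in dimension one [7] and for coverage functions, which correspond to binary coordinates [8].

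The closest result is due to Brakensiek and Guruswami [9]. They reduce an unweighted set system on $M$ points to $O(\mathrm{NRD}\cdot\eta^{-2}\log^6M)$ weighted points. The non-redundancy NRD is the largest number of points each of which some set separates from the others, and it is at most $d$ for underflow sets. Their work therefore implies a version of Theorem 1 with additional logarithmic factors, and [10] reduces this overhead. Theorem 1 removes these factors for underflow sets.

We split a list into classes (Sec. III-A), prove the conversion from additive to relative error (Sec. III-B), and apply it within each class (Sec. III-C). Sec. III-D gives the lower bound.

### A. Depth Classes

Let $\mu$ be a list with $M$ entries. Give each coordinate a counter with initial value $\varepsilon|\mu|/d$. Repeat the following until all entries are taken:

1. A coordinate $a$ with the smallest counter takes a remaining entry $j$ with the smallest $x_j(a)$.
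2. The *depth* $c_j$ of that entry is the current value of the counter.
3. The counter is increased by $w_j$.

This is a discrete analog of the simultaneous eating rule of [11]. It takes $O(dM\log(2M))$ operations, including the sorting.

For $k\in\mathbb Z$, class $k$ consists of the entries with $2^k\le c_j<2^{k+1}$. Given an underflow set $U$, let $U_k$ be obtained by emptying each $I_a$ that contains $x_j(a)$ for no entry $j$ of class $k$. Then $U$ and $U_k$ contain the same entries of class $k$. Put $H=\log_2(8/\varepsilon)$.

**Lemma 2 (Depth classes).**

*i) At most $H$ classes are non-empty.*

*ii) After removal of at most $d$ entries, class $k$ has weight at most $d2^k$.*

*iii) Every underflow set satisfies $\sum_k2^kq(U_k)\le2\mu[U]$.*

Part iii) says that a set can reach a class through many coordinates only if its own weight is large.

*Proof of Lemma 2.* i) The smallest counter is at most the average of the counters. All depths therefore lie between $\varepsilon|\mu|/d$ and $(1+\varepsilon)|\mu|/d$. The ratio of these values is at most $2/\varepsilon$.

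ii) For each coordinate, remove the last entry of class $k$ that it takes. The weights of its other entries of class $k$ sum to a difference of two depths in that class, which is less than $2^k$.

iii) Let $c^a$ be the largest depth of an entry $j$ with $x_j(a)\in I_a$, or zero if there is none. Just before this entry was taken, the counter of $a$ was at least $c^a$. Every entry $i$ that $a$ had taken until then was chosen while $j$ was available. Hence $x_i(a)\le x_j(a)$ and $x_i\in U$.

It follows that $c^a$ is at most $\varepsilon|\mu|/d$ plus the weight of the entries in $U$ that are taken by $a$. Each entry is taken once, so $\sum_ac^a\le\mu[U]$. Coordinate $a$ contributes to $q(U_k)$ only if $2^k\le c^a$, and these powers of two sum to at most $2c^a$. ∎

### B. From Additive to Relative Error

We write $\mu'\le\mu$ if $\mu'$ is obtained from the list $\mu$ by reducing weights, possibly to zero.

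**Lemma 3 (Trimming).** *Let $\xi,\kappa\ge0$, and let two lists satisfy $|\mu(U)-\nu(U)|\le\xi+\kappa q(U)$ for all underflow sets. For every $\gamma>0$ there are $\mu'\le\mu$ and $\nu'\le\nu$ with $|\mu|-|\mu'|\le2\xi/\gamma$ and*

$$|\mu'(U)-\nu'(U)|\le\gamma\mu(U)+\kappa q(U)\quad\text{for all }U.\tag{6}$$

The lemma uses only closure under unions and the subadditivity of $q$. Random unions also appear in [9], in an entropy argument. Here they bound the dual of a linear program.

*Proof of Lemma 3.* Minimize $|\mu|-|\mu'|$ over $\mu'\le\mu$ and $\nu'\le\nu$ subject to (6). This linear program has finitely many distinct constraints, and $\mu'=\nu'=0$ is feasible. Let $\alpha_U,\beta_U\ge0$ be optimal dual multipliers for the upper and the lower bound on $\mu'(U)-\nu'(U)$. Put $f=\sum_U\alpha_U1_U$ and $g=\sum_U\beta_U1_U$.

We minimize the Lagrangian over each weight separately. By strong duality, the optimum equals

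$$\int\bigl(\min\{1,f-g\}-\gamma(f+g)\bigr)\,d\mu+\int\min\{0,g-f\}\,d\nu-\kappa\sum_U(\alpha_U+\beta_U)q(U).$$

The function $\psi(y)=(1-e^{-\gamma y})/\gamma$ is increasing and 1-Lipschitz for $y\ge0$. This gives the first of the pointwise inequalities

$$\min\{0,g-f\}\le\psi(g)-\psi(f),\qquad\min\{1,f-g\}-\gamma f\le\psi(f)-\psi(g),$$

and also the second if $f\le g$. If $f>g$, the second follows from $\psi(f)-\psi(g)\ge(f-g)e^{-\gamma f}\ge\min\{1,f-g\}-\gamma f$. The optimum is therefore at most

$$\int\psi(f)\,d(\mu-\nu)+\int\psi(g)\,d(\nu-\mu)-\kappa\sum_U(\alpha_U+\beta_U)q(U).\tag{7}$$

Now select each $U$ independently with probability $1-e^{-\gamma\alpha_U}$, and let $V$ be the union of the selected sets. Then $V$ is an underflow set with

$$\mathsf P[x\in V]=\gamma\psi(f(x)),\qquad\mathsf E[q(V)]\le\gamma\sum_U\alpha_Uq(U).$$

The hypothesis, applied to $V$, yields

$$\int\psi(f)\,d(\mu-\nu)=\frac{\mathsf E[\mu(V)-\nu(V)]}{\gamma}\le\frac\xi\gamma+\kappa\sum_U\alpha_Uq(U).$$

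The integral of $\psi(g)$ is bounded in the same way, with $\beta_U$ in place of $\alpha_U$. Hence (7) is at most $2\xi/\gamma$. ∎

### C. Upper Bound

We use two standard facts about the empirical law of $N$ independent samples. Its largest deviation over a class of sets of VC dimension at most $q$ has mean $O(\sqrt{q/N})$ [12, Thm. 8.3.23]. By the bounded differences inequality [13], this deviation exceeds its mean by more than $\sqrt{z/(2N)}$ with probability at most $e^{-z}$.

The underflow sets on $q$ fixed coordinates have VC dimension at most $q$. The reason is that a point can be cut out alone from a finite set only if it is the strict minimum in some coordinate. Take $z=2q\ln(ed/q)$ and sum over all $q\ge1$ and the at most $(ed/q)^q$ choices of coordinates. The total failure probability is at most $\sum_{q\ge1}e^{-q}<1$.

Consequently, every probability law $\pi$ has a sample of size $N$ from its support whose empirical law $\hat\pi$ satisfies

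$$|\hat\pi(U)-\pi(U)|\le C_0\sqrt{q\ln(ed/q)/N}\quad\text{for all }U\text{ of order }q\ge1,\tag{8}$$

where $C_0$ is an absolute constant. A set of order zero is empty.

*Proof of Theorem 1.* By (8) with large $N$ and by (5), some finite list $\mu$ describes the given law with accuracy $\eta/2$. It remains to describe $\mu$ with accuracy $\eta/2$. Put $\gamma=\eta/72$.

Fix a class $k$ of $\mu$, and let $r=2^k$. Keep the at most $d$ exceptional entries of Lemma 2 ii) with their weights, and let $\mu_0$ be the rest of the class. With $d_i=d8^{-i}$ and $\gamma_i=\gamma2^{-i}$, we construct lists $\mu_0\ge\mu_1\ge\dots$ such that $|\mu_i|\le rd_i$. For $i=0$ this is Lemma 2 ii).

Given $\mu_i\ne0$, let $\nu_i$ be $|\mu_i|$ times an empirical law as in (8) for $\mu_i/|\mu_i|$, with sample size

$$N_i=\bigl\lceil256\,C_0^2(1+3i)\,d_i/\gamma_i^2\bigr\rceil.$$

Since $q\ln(ed_i/q)\le d_i$ for all $q>0$, we have

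$$q\ln(ed/q)\le3iq+d_i\le(1+3i)(d_i+q)^2/d_i.$$

Inserting this into (8) gives

$$|\mu_i(U)-\nu_i(U)|\le\gamma_ir\,(d_i+q(U))/16.$$

Apply Lemma 3 with parameter $\gamma_i$, with $\xi=\gamma_ird_i/16$, and with $\kappa=\gamma_ir/16$. Add $\nu_i'$ to the output and put $\mu_{i+1}=\mu_i-\mu_i'$. Then $|\mu_{i+1}|\le2\xi/\gamma_i=rd_{i+1}$, as required.

Stop when $\mu_i=0$ or $d_i\le\gamma$, and discard $\mu_i$. This changes the weight of any $U$ by at most $\gamma rq(U)$. There are $O(\log(d/\gamma))$ rounds, and $d_i/\gamma_i^2=2^{-i}d/\gamma^2$. The class therefore contributes $O(d/\gamma^2)$ entries. By (6), its total error on a set $U$ is at most

$$\sum_i\gamma_i\bigl(\mu_i(U)+rq(U)/16\bigr)+\gamma rq(U)\le2\gamma\bigl(\mu_0(U)+rq(U)\bigr).$$

All lists in this bound consist of entries of class $k$, so we may replace $U$ by $U_k$. Summing over the classes and using Lemma 2 iii), the output $\nu$ satisfies

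$$|\nu(U)-\mu(U)|\le2\gamma\mu(U)+2\gamma\sum_k2^kq(U_k)\le6\gamma\mu[U].$$

By (5), $\nu\approx_{\eta/2}\mu$. By Lemma 2 i), $\nu$ has $O(Hd/\eta^2)$ entries. ∎

### D. Lower Bound

We embed a bipartite graph at each probability level. The factor $\eta^{-2}$ arises as in the lower bounds for cut sparsifiers [14].

*Proof of Theorem 2.* Put

$$h=\lfloor t/2\rfloor,\qquad L=\lfloor\log_2(1/\varepsilon)\rfloor,\qquad r=\min\{h,\lfloor(2000\eta)^{-2}\rfloor\}.$$

Let $G$ be an $r$-regular bipartite graph between $V_1=\{0,\dots,h-1\}$ and $V_2=\{h,\dots,2h-1\}$. Draw an edge $\{a,a'\}$ uniformly. Independently, draw a level that equals $\ell\in\{1,\dots,L\}$ with probability $2^{-\ell}$ and is zero otherwise. At level $\ell$, set

$$S(\tau,t)=L(t-\tau)-\ell\,1_{\tau\in\{a,a'\}}.$$

Successive differences lie in $[0,2L]$, so this is the profile of a link. Let $\mu$ be its law, and let $\nu$ be a list as in the theorem.

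For any vector $x$, put $y(\tau)=L(t-\tau)-x(\tau)$. Say that $x$ has level $\ell$ if $\ell-1<\max_\tau y(\tau)\le\ell$, and call $\{\tau:y(\tau)>\ell-1\}$ its *dips*. It suffices to show that $\nu$ has at least $hr/2$ entries of each level $\ell\in\{1,\dots,L\}$.

Fix $\ell$. For $I\subseteq V_1\cup V_2$, let $U^I$ be the event $B(t)>\ell$ under the arrivals $A(\tau,t)=L(t-\tau)+1_{\tau\in I}$. It consists of the vectors of a higher level and those of level $\ell$ with a dip in $I$. Since $\mu(U^I)\le2^{1-\ell}$ and $\varepsilon\le2^{-\ell}$, (4) gives $|\nu(U^I)-\mu(U^I)|\le8\eta2^{-\ell}$.

Scale all weights by $2^\ell$. The scaled weight of the level-$\ell$ entries that have dips in both $I$ and $J$ is

$$2^\ell\bigl(\nu(U^I)+\nu(U^J)-\nu(U^{I\cup J})-\nu(U^\emptyset)\bigr).$$

It differs by at most $32\eta$ from the fraction of edges of $G$ that meet both $I$ and $J$.

Split $V_1$ uniformly at random into $I$ and $J$. No edge meets both parts, whereas an entry with two or more dips in $V_1$ does so with probability at least $1/2$. Such entries therefore have scaled weight at most $64\eta$. The same holds for $V_2$.

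For $a\in V_1$ and $a'\in V_2$, let $\omega_{aa'}$ be the scaled weight of the level-$\ell$ entries whose only dips in $V_1\cup V_2$ are $a$ and $a'$. Put $\Delta_{aa'}=\omega_{aa'}-1_{\{a,a'\}\in G}/(hr)$. The preceding estimates give

$$\Bigl|\sum_{a\in I,\,a'\in J}\Delta_{aa'}\Bigr|\le160\eta\quad\text{for all }I\subseteq V_1,\ J\subseteq V_2.\tag{9}$$

Suppose that there are fewer than $hr/2$ entries of level $\ell$. Let $z_a\le r$ count the edges at $a$ with $\omega_{aa'}=0$, so that $\sum_az_a\ge hr/2$. For independent uniform signs $\sigma_{a'}$, Khintchine's inequality yields

$$\mathsf E\sum_a\Bigl|\sum_{a'}\sigma_{a'}\Delta_{aa'}\Bigr|\ge\frac1{\sqrt2}\sum_a\frac{\sqrt{z_a}}{hr}\ge\frac{\sum_az_a}{\sqrt{2r}\,hr}\ge\frac1{2\sqrt{2r}}.$$

For each choice of signs, the sum on the left splits into four sums as in (9). Hence $1/(2\sqrt{2r})\le640\eta$, which contradicts $r\le(2000\eta)^{-2}$. ∎

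## IV. Model-based Construction

Theorem 1 gives no efficient algorithm, as its linear programs can be exponentially large. We now construct lists by random thinning (Sec. IV-A), apply the method to networks (Sec. IV-B), and show its limits (Sec. IV-C).

Provably efficient rare-event simulation is available for fixed, time-homogeneous Jackson networks as the overflow level grows [15], [16]. Our algorithm instead follows the pattern of approximate counting for automata [17] and of reliability estimation in acyclic graphs [18], which propagate and reuse samples. Recent schemes also weight each sample by the inverse of an individual sampling rate [19].

If all capacities are small integers, a single backlog probability can be encoded as such a counting problem, so a polynomial approximation for that task is implicit in [17]. The results below allow real capacities and produce one list of nearly minimal worst-case size that is valid for all traffic. We count arithmetic operations and draws of biased coins.

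### A. Random Thinning

Given a list and a parameter $m\ge1$, compute the depth classes. Keep each entry $j$ of class $k$ independently with probability $\pi_j=\min\{1,mw_j/2^k\}$. A kept entry receives the weight $w_j/\pi_j$.

**Lemma 4 (Thinning).** *Let $\mu$ have at most $M$ entries, let $\delta\in(0,1/2]$, and let $m\ge200\eta^{-2}\Lambda$ with $\Lambda=\ln(16dMH/\delta)$. With probability at least $1-\delta$, the thinned list $\nu$ has at most $4mdH$ entries and $\nu\approx_\eta\mu$.*

*Proof of Lemma 4.* By Lemma 2 i) and ii), the expected size is at most $H(d+md)\le2mdH$. By Chernoff's bound, the size exceeds $4mdH$ with probability at most $e^{-2mdH/3}\le\delta/2$.

The change of weight of an entry $j$ of class $k$ has mean zero, magnitude at most $b_k=2^k/m$, and variance at most $b_kw_j$. Consider a fixed set of entries of class $k$ with weight $w$. By Bernstein's inequality [13], its weight changes by more than

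$$\sqrt{2wb_kq\Lambda}+b_kq\Lambda\tag{10}$$

with probability at most $2e^{-q\Lambda}$. Underflow sets of order $q$ cut out at most $(2dM)^q$ different subsets of a class. Hence the bound (10) holds for all classes, orders, and such subsets, except with probability $2H\sum_{q\ge1}(\delta/(8H))^q\le\delta/2$.

Given $U$, apply (10) to $U_k$ in each class. Lemma 2 iii) gives $\sum_kb_kq(U_k)\Lambda\le\eta^2\mu[U]/100$. By the Cauchy–Schwarz inequality,

$$|\nu(U)-\mu(U)|\le\Bigl(\frac{\sqrt2\,\eta}{10}+\frac{\eta^2}{100}\Bigr)\mu[U]\le\frac\eta6\,\mu[U],$$

which is (5). ∎

### B. Networks of Systems

**Theorem 3 (Construction).** *In each of the following settings, a randomized algorithm returns, with probability at least $1-\delta$, a list of the stated accuracy with $O(d\eta^{-2}H\Gamma)$ entries.*

*i) The complete processes of $n$ independent systems are given by lists with at most $M$ entries and accuracies $\eta_i$. The output describes the profile or the complete process of the tandem with accuracy $\eta+\sum_i\eta_i$. Here $\Gamma=\ln(nMdH/(\eta\delta))$, and the running time is polynomial in $n,M,t,H,1/\eta$, and $\ln(1/\delta)$.*

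*ii) Vectors in $\mathbb R^d$ follow the recursion $X_l=f_{l,Y_l}(X_{l-1})$ for $l=1,\dots,K$, where $X_0$ is deterministic. The sequence $Y_l$ is a given, possibly time-variant, Markov chain with at most $s$ states. Each $f_{l,y}$ is admissible and takes $O(d)$ operations. The output describes the law of $X_K$ with accuracy $\eta$. Here $\Gamma=\ln(KsdH/(\eta\delta))$, and the running time is $O(s^2K^3d^2\eta^{-2}H\Gamma^2)$.*

*Proof of Theorem 3.* We begin with ii). Let $\mu_{l,y}(U)=\mathsf P[X_l\in U,\,Y_l=y]$, with a single dummy state for $l=0$. With the transition probabilities $P_l$, the Markov property gives

$$\mu_{l,y}=\sum_{y'}P_l(y',y)\,f_{l,y}\mu_{l-1,y'}.$$

The algorithm applies this recursion to lists. It thins each result with accuracy $\eta/(2K)$ and failure probability $\delta/(2Ks)$, and it aborts if a thinned list has more than $4mdH$ entries. Every input to a thinning then has at most $4smdH$ entries, so some $m=O(K^2\eta^{-2}\Gamma)$ meets the condition of Lemma 4.

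That lemma applies conditionally on all earlier draws. If all thinnings succeed, Lemma 1 and induction show that the lists of step $l$ have accuracy $l\eta/(2K)$. Finally, add the $s$ lists of step $K$ and thin once more, with accuracy $\eta/2$ and failure probability $\delta/2$. This gives the stated size and accuracy. Each of the $Ks+1$ thinnings, including the formation of its input, takes $O(smd^2H\Gamma)$ operations.

For i), add one system at a time. Convolve each entry of the current list with each entry of the next list, multiply their weights, and thin with accuracy $\eta/(2n)$ and failure probability $\delta/(2n)$. The inputs to these thinnings have $O(Mmt^2H)$ entries, so $m=O(n^2\eta^{-2}\Gamma)$ suffices. By Lemma 1 iii), the errors add. Project to the profile if desired, which is an admissible map, and finish with the same last thinning. ∎

A *Markov link* has capacities $Z(u)=z_u(Y(u))$, where $Y$ is a possibly time-variant Markov chain and the $z_u$ are given non-negative functions.

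**Corollary 1 (Tandems).** *Consider $n$ independent Markov links in series, with at most $s$ states each. With probability at least $1-\delta$, the algorithm finds a list of accuracy $\eta$ with $O(t\eta^{-2}H\Gamma)$ curves for the profile. It takes $O(s^2n^3t^5\eta^{-2}H\Gamma^2)$ operations, where $\Gamma=\ln(nstH/(\eta\delta))$.*

*Proof of Corollary 1.* The profiles $X^i(\tau)=S^i\otimes\dots\otimes S^n(\tau,t)$ satisfy $X^i(t)=0$ and

$$X^i(u-1)=\min\{X^{i+1}(u-1),\,Z_i(u)+X^i(u)\},$$

where the first term is omitted for $i=n$. Start from the zero vector and perform these admissible updates in place, for $i=n,\dots,1$ and, within each link, for $u=t,\dots,1$. A Markov chain that is read backwards is a Markov chain, with transitions given by Bayes' rule. By the independence of the links, the states read in this order form one Markov chain. Apply Theorem 3 ii) with $K=nt$ and $d=t+1$. ∎

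For rational data, the number of bit operations is also polynomial. Coordinates are sums of capacities, and each weight is a product of transition probabilities and at most one number $2^k/m$. We may then choose $\varepsilon$ below the probability of every possible outcome, since $H$ remains polynomial in the input length. This gives a relative approximation of every violation probability at time $t$, however small.

*Random Sleep Scheduling:* In the model of [1], a link sleeps until a random time $T$ and then serves according to Bernoulli trials. This is a Markov link with three states: asleep, awake with capacity zero, and awake with capacity one. Time-variant transitions allow any distribution of $T$. Corollary 1 thus covers tandems of such links of any length.

*Slow Start and Finite Buffers:* Admissible maps need not be min-plus linear, which lets us include feedback. Let $D_i$ be the departures from link $i$ and $D_0$ the admitted traffic, all zero for $u\le0$. Consider

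$$\begin{aligned}D_0(u)&=\min\{A(u),\,\phi(D_n(u-\rho))\},\\ D_i(u)&=\min\{D_i(u-1)+Z_i(u),\,D_{i-1}(u),\,D_{i+1}(u-1)+b_{i+1}\},\end{aligned}\tag{11}$$

where the last term is omitted for $i=n$. The $b_i\ge0$ are buffer sizes, and $\rho\ge1$ is the feedback delay. The choice $\phi(y)=y+\min\{w_0+y,w_{\max}\}$ models loss-free slow start with initial window $w_0$.

**Corollary 2 (Feedback).** *In (11), let $A$ be deterministic and $Z_i(u)=1_{u>T_i}Z_i'(u)$. Assume that all $T_i$ and $Z_i'(u)$ are independent with given laws, and that each $Z_i'(u)$ has at most $s$ values. A list of accuracy $\eta$ for $(D_n(u))_{u\le t}$ can be found with probability at least $1-\delta$, in time polynomial in $n,t,s,H,1/\eta$, and $\ln(1/\delta)$.*

This list gives the tails of the backlog, the maximum overshoot, and the flow completion time within the horizon, each with the error (4).

*Proof of Corollary 2.* Let $F(u)=\min\{i:T_i\ge u\}$ be the first sleeping link, or $n+1$ if there is none. Every link $i\ge F(u)$ has $D_i(u)=0$. We may therefore replace $Z_i(u)$ by $1_{i<F(u)}Z_i'(u)$.

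A history of $F$ that ends in $F(u)=i$ constrains only $T_1,\dots,T_{i-1}$, apart from requiring $T_i\ge u$. The future of $F$ depends only on $T_i,\dots,T_n$. Hence $F$ is a Markov chain, and its transitions follow from the laws of the $T_i$.

Store the current $D_0,\dots,D_n$ and the past of $D_n$. Evaluate (11) slot by slot and link by link, with the modulating state $(F(u),Z_i'(u))$. Theorem 3 ii) applies with $d=O(n+t)$, $K=(n+1)t$, and $(n+1)s$ states. ∎

### C. Limits of the Method

**Theorem 4 (Hardness).** *Consider tandems of links with capacities in $\{0,1\}$ that are fed by one burst, where $n$ and $t$ are part of the input.*

*i) If the capacities are independent with given rational probabilities, computing $\mathsf P[B(t)>b]$ exactly is #P-hard.*

*ii) If disjoint pairs of capacities may in addition be tied by $Z'=1-Z$, deciding whether this probability is positive is NP-hard.*

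By ii), Corollary 1 does not extend to arbitrary dependence across both links and slots unless NP $\subseteq$ BPP. Small lists still exist in that case by Theorem 1.

*Proof of Theorem 4.* i) Provan [20] proved that it is #P-hard to compute the probability of a working source–sink path under independent edge failures, even in an acyclic planar digraph with both terminals on the outer face. Delete everything that lies on no source–sink path. The remaining graph has an upward planar drawing, which can be found in polynomial time [21]. Let it have $E$ edges, and put $n=R=E+1$.

We use the links as registers. A burst of size $t$ keeps link 1 supplied, and $D_i(u)=\min\{D_i(u-1)+Z_i(u),D_{i-1}(u)\}$. Only one link is awake in each slot, with capacity one unless stated otherwise. We maintain

$$D_i=c-Ri+y_i,\qquad0\le y_i\le E,$$

with a deterministic offset $c$. Initially, links $i=1,\dots,n$ receive $R(n-i)$ slots in turn, so that all $y_i=0$. Three operations are available.

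- *Add.* One slot of link $i$ with a random capacity $Z$ adds $Z$ to $y_i$.
- *Minimum.* Giving $R$ slots to link $i\ge2$, and then $R$ slots to each other link in increasing order, replaces $y_i$ by $\min\{y_i,y_{i-1}\}$ and $c$ by $c+R$.
- *Copy.* The same schedule with $2R$ slots for link $i$ replaces $y_i$ by $y_{i-1}$.

Since $R>E$, no link runs out of data, except for link $i$ in a Minimum or Copy. We use Add only $E$ times, so the bound on the $y_i$ is preserved.

Sweep a horizontal line upwards through the drawing. The edges that cross it hold registers in left-to-right order, possibly with unused registers between them. Each such register stores the least number of failed edges on a path from the source that ends with this edge. Copy moves a value to the right through unused registers.

At a vertex, the incoming edges are consecutive. We merge their values by Copy and Minimum, shift the later values to the right to make room, and copy the result once per outgoing edge. Add then contributes the failure indicator of each outgoing edge. The largest register index grows by at most the out-degree of the vertex, so $n$ registers suffice.

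At the sink, we move the result to $y_n$. A working path exists exactly if $y_n=0$, that is, if $B(t)>t-c+Rn-1$. The number of slots is polynomial in $E$.

ii) We use the forbidden-pairs encoding of [22]. Given a 3-CNF formula, connect one block per clause in series. Each block has one parallel path per literal. For every pair of contradictory literal occurrences, insert one edge into each of their paths, and let a fair coin make exactly one of these two edges fail. All other edges are reliable. A working path has positive probability exactly if the formula is satisfiable. The graph is acyclic and planar with both terminals on the outer face, so the construction of i) applies. ∎

## V. Conclusions

A weighted list of service curves describes the violation probabilities of a random min-plus linear system with any prescribed relative accuracy, down to any prescribed probability level and for all independent traffic. For a fixed time $t$ and $t^{-1/2}\le\eta\le1/2000$, the worst-case number of curves is $\Theta(t\eta^{-2}\log(1/\varepsilon))$. Lists of independent systems compose, which yields a randomized polynomial-time transient analysis of tandems of Markov links, including links with random sleep scheduling.

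The optimal size is an existence result, and the algorithm needs a logarithmic factor more. The constants and the degree of the running time are large, and we have not evaluated the method numerically. The optimal size for $\eta<t^{-1/2}$ remains open. So does the treatment of FIFO cross-traffic and of links that return to sleep within the horizon whenever they become idle.
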